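# EXACT RISK RATES OF EMPIRICAL BAYES FACTOR ESTIMATORS IN WAVELET REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the Bayes factor wavelet estimator, under normal errors of known variance, when both the weight and the scale of the prior are fitted at each level by marginal maximum likelihood. Pensky and Sapatinas (2007) asserted that this estimator attains the minimax rate over Besov balls. For the double-exponential prior, we show that it is inconsistent at every function in $B^r_{p,q}$ with $r>\max(1/p,1/4)$, including zero. For the same prior, we then bound the weight above by $W_n\in[1/4,1]$ and the scale below by $S_n\in[0,1]$, and find the exact order of the maximal risk for all $0<p<\infty$ and $r>1/p$. The minimax rate is attained if and only if $p\ge1$ and $S_n^2+(1-2W_n)_+$ stays away from zero. When $p\geq 1$, a fixed bound $W\in[1/4,1/2)$ also suffices for every symmetric unimodal prior with exponential or heavier tails.

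*Key words and phrases:* Bayes factor, Besov spaces, empirical Bayes, inconsistency, lower bounds, marginal likelihood, wavelets.

## 1. Introduction

Bayesian wavelet methods usually give each coefficient a prior that mixes an atom at zero with a continuous component, the *slab*. The weight and the scale of the slab determine the amount of smoothing, and in practice they are often fitted to the data. We examine the effect of this fitting in the model

$$Y_i=f(i/n)+Z_i,\qquad i=1,\dots,n=2^J,\tag{1.1}$$

where the $Z_i$ are independent and normal, with mean zero and known variance, taken to be one.

The *Bayes factor* rule of Vidakovic (1998) retains an empirical coefficient when the posterior odds favor the slab, and discards it otherwise. Abramovich, Amato and Angelini (2004) and Pensky and Sapatinas (2007), the latter henceforth PS, derived its convergence rates for deterministic hyperparameters. PS also proposed an adaptive version, in which weight and scale jointly maximize the marginal likelihood at each level. Their Theorem 4 states that this version attains the rate $n^{-2r/(2r+1)}$ over Besov balls with $p\ge1$, and they recommend it with a double-exponential slab.

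The proof of that theorem is a reduction to Johnstone and Silverman (2004, 2005). Those authors describe joint fitting as a practical option, but their risk bounds concern a fixed slab. The same is true of the bounds of Castillo and Mismer (2018) for the whole empirical Bayes posterior. For a fixed alternative with exponential or Cauchy tails, Battey, McCullagh and Xiang (2024) show that the weight fitted to pure noise equals zero with probability tending to one. On the other hand, Scott and Berger (2010) and Petrone, Rousseau and Scricciolo (2014) point out that marginal likelihood can select degenerate weights and scales. None of these works gives the risk of the jointly fitted rule.

We find that fitting the scale changes the conclusion. With a double-exponential slab, the weight fitted to pure noise equals *one* with probability bounded away from zero, and then every coefficient at that level is retained. The estimator is therefore inconsistent, and Theorem 4 of PS is false as stated.

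Our main result determines how much can be recovered by restricting the search. For the double-exponential slab, the order of the maximal risk depends on the restrictions through a single number $K$. It is the largest of four terms, each with its own least favorable signal. One of them shows that the range $p\geq1$ cannot be enlarged, although Johnstone and Silverman (2005) obtain the minimax rate for $p<1$ as well when the scale is fixed. We also prove the rate claimed by PS, for a class of slabs containing theirs, once the weight is capped below $1/2$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2. The Empirical Bayes Model

An orthogonal discrete wavelet transform, followed by division by $\sqrt n$, turns (1.1) into

$$d_{jk}=\theta_{jk}+n^{-1/2}\varepsilon_{jk},\qquad L\le j<J,\quad 1\le k\le 2^j,$$

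with independent $N(0,1)$ errors and a fixed primary level $L$. The scaling coefficients are estimated by their empirical values.

At a given level, write $N=2^j$ and $X_k=\sqrt n\,d_{jk}=\mu_k+\varepsilon_k$. Let $U$ have a symmetric unimodal density $\xi$. Under the working prior, $\mu_k$ is zero with probability $1-w$, and is distributed as $\sqrt v\,U$ otherwise. In the notation of PS, $w=\pi_{j,n}$ and $v=n/\nu_j^2$. If $\varphi$ is the $N(0,1)$ density, the Bayes factor and the marginal density are

$$\zeta_v(x)=E\big[\cosh(\sqrt v\,Ux)e^{-vU^2/2}\big],\qquad g_{w,v}=\varphi\,(1+wb_v),\qquad b_v=\zeta_v-1.\tag{2.1}$$

**Lemma 1.** *For $v>0$, the function $\zeta_v$ is log-convex and unbounded. It is a power series in $x^2$ with nonnegative coefficients, and $\zeta_v(0)\le1$. For $x\ge0$, one has $0\le-(\ln g_{w,v})'(x)\le x$.*

*If $\xi(u)=e^{-|u|}/2$, then also $\zeta_v'(x)/\zeta_v(x)\ge x-v^{-1/2}$, and $\zeta_v(x)\le(1-vx^2)^{-1}$ when $vx^2<1$.*

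Let $(\hat w,\hat v)$ be any measurable maximizer of

$$\ell(w,v)=\sum_{k=1}^N\ln\{1+wb_v(X_k)\}\quad\text{over}\quad 0\le w\le W,\quad v>0,\quad v\ge S^2.\tag{2.2}$$

A maximizer exists, because $\ell(0,v)=0$ and the limits of $\ell$ as $v\to0$ and $v\to\infty$ are nonpositive. By Lemma 1, the Bayes factor rule is hard thresholding at

$$\hat t=\inf\{x\ge0:\hat w\zeta_{\hat v}(x)>1-\hat w\}\in[0,\infty].$$

As in (3.26) of PS, fix $D\ge0$, and put $\tilde t=\hat t$ if $\hat t\le\sqrt{2\ln n}$ and $\tilde t=\sqrt{2(1+D)\ln n}$ otherwise. The estimator $\hat f$ has coefficients

$$\hat\theta_{jk}=d_{jk}\,I(|X_k|>\tilde t\,).$$

The procedure of PS is the case $W=1$, $S=0$.

## 3. Exact Rates in Besov Spaces

### 3.1. Risk and assumptions

We use the discrete formulation in (8) and (9) of Johnstone and Silverman (2005). The ball $B^r_{p,q}(A)$ consists of the $f$ for which the sequence $2^{j(r+1/2-1/p)}\|\theta_{j\cdot}\|_p$, $L\le j<J$, has $\ell_q$ norm at most $A$. The loss and the maximal risk are

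$$\|\hat f-f\|_n^2=\frac1n\sum_{i=1}^n\{\hat f(i/n)-f(i/n)\}^2,\qquad R_n=\sup_{f\in B^r_{p,q}(A)}E\|\hat f-f\|_n^2 .$$

The minimax rate is $n^{-2r/(2r+1)}$; see Donoho and Johnstone (1998). We assume the following throughout.

(A1) The density $\xi$ is symmetric and unimodal, and $\xi(u)\ge ce^{-C|u|}$ for some $c,C>0$.

(A2) The parameters $0<p<\infty$, $0<q\le\infty$, $r>1/p$ and $A>0$ are fixed.

(A3) The bounds $W=W_n\in[1/4,1]$ and $S=S_n\in[0,1]$ are nonrandom and common to all levels.

Every slab allowed in Theorem 4 of PS satisfies (A1). By *double-exponential* we mean $\xi(u)=e^{-|u|}/2$.

### 3.2. Inconsistency of the unrestricted estimator

**Theorem 1.** *Let $\xi$ be double-exponential, $W=1$ and $S=0$. Assume (A2) and $r>1/4$. There is an absolute constant $c_0>0$ such that, for every integer $m\ge1$,*

$$\liminf_{n\to\infty}\ \inf_{f\in B^r_{p,q}(A)}P\big(\|\hat f-f\|_n^2>2^{-m-1}\big)\ge1-(1-c_0)^m .$$

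Thus the loss is bounded away from zero in probability at *every* function in the ball.

**Remark 1.** At $f=0$, the sampled and the exact wavelet coefficients both vanish, so the counterexample applies equally to the integrated loss of PS. It also survives if their lower bound on the weight is imposed during maximization, since the maximizer exhibited in the proof has $w=1$.

### 3.3. The restricted estimator

Define

$$K=\{S^2+(1-2W)_+\}^{-1}\in[2/3,\infty],\qquad p^*=\min(p,2),$$

and

$$N_0=n^{\frac1{2r+1}}(\ln n)^{\frac{2r}{2r+1}I(p<1)},\qquad N_1=(nK)^{\frac1{2r+1}},$$

$$N_2=\big(n^{2p^*}K^{8-2p^*}\big)^{\frac1{4p^*r+p^*+2}},\qquad N_3=K^2 .$$

**Theorem 2.** *Let $\xi$ be double-exponential, and assume (A2) and (A3). Then, as $n\to\infty$,*

$$R_n\asymp\min\Big\{1,\ \frac{N_0+N_1+N_2+N_3}{n}\Big\},$$

*with constants that do not depend on $W_n$, $S_n$ or the choice of maximizer.*

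Comparing exponents gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 2:*

(i) *$R_n=O(n^{-2r/(2r+1)})$ if and only if $p\ge1$ and $K=O(1)$;*

(ii) *$R_n\to0$ if and only if $K=o(n^{\min(2r,1/2)})$;*

(iii) *if $p<1$ and $K=O(1)$, then $R_n\asymp(\ln n/n)^{2r/(2r+1)}$.*

### 3.4. General slabs

The critical role of the weight $1/2$ is not special to the double-exponential slab.

**Theorem 3.** *Assume (A1)–(A3), with $W$ fixed.*

(i) *If $W<1/2$ and $p\ge1$, then $R_n\asymp n^{-2r/(2r+1)}$. This also holds for $p=\infty$.*

(ii) *If $W\ge1/2$, $S=0$ and $E|U|^{\max(p,2)}<\infty$, then $n^{2r/(2r+1)}R_n\to\infty$.*

## 4. Discussion and Concluding Remarks

Table 1 lists the signals that produce the lower bounds of Theorem 2. Each is supported on a single level, whose size $N$ is of the order shown, provided that this order is at most $n$.

Table 1. Least favorable signals, in units of the noise level.

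| Term | Level size $N$ | Signal | Resulting threshold |
|---|---|---|---|
| $N_1$ | $N_1$ | dense, of amplitude $K^{-1/2}$ | below 2 |
| $N_2$, for $p<2$ | $N_2$ | sparse, of amplitude $K^{1/2}N^{-1/4}$ | below 2 |
| $N_3$ | $N_3$ | zero | below 2 |
| $N_0$, for $p<1$ | $N_0/\ln n$ | one very large coefficient, the others of order $\sqrt{\ln n}$ | above all but the large coefficient |

For $1\le p<2$, the term $N_1$ dominates up to $K=n^{1/(8r+3)}$. The term $N_2$ then dominates up to $K=n^{p/(4pr+2p-2)}$, and $N_3$ dominates afterwards. For $p\ge2$, the terms $N_1$ and $N_2$ coincide.

The first three rows have a common explanation. A small excess of sample variance determines only the product $wv$. Sampling error in the fourth moment can then push the fit to the largest weight and a very narrow slab. The marginal density hardly changes, but the posterior odds do. The last row is an instance of the paradox of Lindley (1957): one coefficient makes the slab so wide that moderate coefficients are attributed to the atom.

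A numerical search that keeps the scale away from zero has bounded $K$, so simulations need not reveal the inconsistency. Theorem 3 gives a safeguard that does not depend on the slab: maximize over $w\le1/3$, say. We have not treated an estimated noise variance or non-normal errors, and our results do not concern the deterministically tuned estimators of PS.

## Appendix. Proofs

### A.1. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\varepsilon\sim N(0,1)$, $Q(x)=P(|\varepsilon|>x)$ and $\Lambda=\ln n$. Recall that $Q(x)e^{x^2/2}$ decreases and that $-(\ln Q)'(x)\le x+1/x$. The Hermite polynomials $H_i$ satisfy $EH_i(\mu+\varepsilon)=\mu^i$ and $EH_i(\varepsilon)H_l(\varepsilon)=i!\,I(i=l)$.

At each level, the Besov constraint implies

$$\frac1N\sum_k|\mu_k|^p\le\eta^p,\qquad \eta=A\sqrt n\,N^{-(r+1/2)}.\tag{A.1}$$

For a signal supported on one level, (A.1) is equivalent to that constraint.

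**Proof of Lemma 1.** The first assertions follow from (2.1). A convolution of symmetric unimodal densities is symmetric and unimodal. Hence $g_{w,v}$ decreases on $[0,\infty)$, while $g_{w,v}/\varphi$ is nondecreasing there. For the double-exponential slab, $|g_{1,v}'|\le v^{-1/2}g_{1,v}$ and $E\cosh(\sqrt v\,Ux)=(1-vx^2)^{-1}$. ∎

For the double-exponential slab, we have

$$\zeta_v(x)=F(v,vx^2),\qquad F(u,y)=E\big[\cosh(\sqrt y\,U)e^{-uU^2/2}\big].$$

The function $F$ is positive and infinitely differentiable on $[0,1]\times[0,3/4]$, and $F(0,y)=1/(1-y)$. Also, $\cosh(\theta x)e^{-\theta^2/2}=\sum_i\theta^{2i}H_{2i}(x)/(2i)!$ and $EU^{2i}=(2i)!$. Consequently, for $v\le1$ and $vx^2\le3/4$,

$$\partial_v^i\zeta_v(x)\big|_{v=0}=i!\,H_{2i}(x),\qquad|\partial_v^i\zeta_v(x)|+|\partial_x\partial_v^i\zeta_v(x)|\le C_i(1+x^2)^i.\tag{A.2}$$

### A.2. Asymptotics of the fitted hyperparameters

**Lemma 2.** *Let $\xi$ be double-exponential. There are absolute constants $M,c>0$ such that the following holds for all large $N$. Let $W\in[1/4,1]$ and $40N^{-1/2}\le\tau\le N^{-1/13}$, and define $z$ by $NQ(z)=M$. Let $\mathcal C$ be the event that $\max_k|X_k|\le z$ and that $\ell$ has a unique maximizer on $[0,W]\times(0,\infty)$, of the form $(W,u_*)$ with $u_*\in[\tau/2,2\tau]$. If the $X_k$ are i.i.d. with density $g_{W,\tau}$, then $P(\mathcal C)\ge c$.*

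**Proof.** We verify the gradient condition for a mixture likelihood, in the manner of Lindsay (1983).

*Step 1: an event of positive probability.* The constant $M$ is chosen below. Since $z^2\sim2\ln N$,

$$P(|X_1|>z)\le Q(z-z^{-2})+\exp(-z^{-2}\tau^{-1/2})=(1+o(1))M/N .$$

Hence $\max_k|X_k|\le z$ has probability at least $e^{-2M}$. We condition on this event.

Put $r_u=1+Wb_u$ and $\mathcal I=[\tau-20N^{-1/2},\tau+20N^{-1/2}]$. By (A.2), uniformly for $|x|\le z$ and $u\in\mathcal I$,

$$r_u(x)=1+o(1),\qquad\frac1{r_u(x)}-\frac1{r_\tau(x)}=-W(u-\tau)\{H_2(x)+o(1)\}.\tag{A.3}$$

Let $T=NQ$ and $Q_z(x)=P(|\varepsilon|>x\mid|\varepsilon|\le z)$, and define

$$G_u(x)=\sum_k\frac{I(|X_k|>x)-Q_z(x)}{r_u(X_k)},\qquad\Sigma_i(u)=\sum_k\frac{H_i(X_k)}{r_u(X_k)}.$$

The conditional density of $X_k$ is proportional to $r_\tau\varphi$ on $[-z,z]$. Thus $G_\tau(x)$ has mean zero and variance at most $CT(x)$. By (A.3),

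$$E\sup_{u\in\mathcal I}|G_u(x)-G_\tau(x)|\le C\sqrt N(1+x^2)Q(x).$$

It follows that $E\sup_u|G_u(x)|\le C\sqrt{T(x)}$ for large $N$, with $C$ independent of $M$.

On $[0,z]$ we have $Me^{z(z-x)/2}\le T(x)\le Ne^{-x^2/2}$. By Markov's inequality, there is an absolute constant $\Gamma$ such that, with probability at least $0.9$,

$$\int_0^z|G_u|e^{0.23x^2}dx\le\Gamma\sqrt N,\qquad\int_0^z|G_u|T^{-0.6}dx\le\frac{\Gamma M^{-0.1}}z\qquad\text{for all }u\in\mathcal I.\tag{A.4}$$

We now fix $M=16\Gamma^2$.

For $i=2,4$, the mean of $\Sigma_i(\tau)$ is $O(z^i)$. By Lyapunov's theorem, $N^{-1/2}\Sigma_i(\tau)$ is asymptotically $N(0,i!)$, uniformly in $W$ and $\tau$. By (A.3) and the law of large numbers, uniformly on $\mathcal I$,

$$\Sigma_i(u)-\Sigma_i(\tau)=-W(u-\tau)N\{2I(i=2)+o_P(1)\}.$$

Now $P\{N(0,24)<-2\}>0.34$ and $P\{|N(0,2)|>5\}<0.01$. So, with probability at least $0.2$, (A.4) holds together with

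$$\sup_{\mathcal I}\Sigma_4\le-\sqrt N,\qquad\Sigma_2(\min\mathcal I)\ge4\sqrt N,\qquad\Sigma_2(\max\mathcal I)\le-4\sqrt N.\tag{A.5}$$

The rest of the proof is deterministic on this event.

*Step 2: small scales.* Put $\tilde N_u=\sum_k1/r_u(X_k)=(1+o(1))N$ and

$$V_u(x)=\sum_k\frac{I(|X_k|>x)-Q(x)}{r_u(X_k)}=G_u(x)-\tilde N_u\{Q(x)-Q_z(x)\}.$$

For $h=b_v$ or $h=H_{2i}$, $i\geq1$, the function $h$ is even and $Eh(\varepsilon)=0$. Therefore

$$\sum_k\frac{h(X_k)}{r_u(X_k)}=\int_0^\infty h'V_u\,dx.\tag{A.6}$$

Since $0\le Q-Q_z\le\min\{Q,Q(z)\}\le Q(z)^{0.52}Q^{0.48}$, (A.4) gives

$$\int_0^\infty|V_u|e^{0.23x^2}dx\le2\Gamma\sqrt N.\tag{A.7}$$

In particular, $|\Sigma_{2i}(u)|\le C_i\sqrt N$ for each $i\ge1$.

Let $\Psi(u,v)=\sum_kb_v(X_k)/r_u(X_k)$ and $v_N=N^{-1/20}$. Expand $b_v$ to order 30 in $v$, using (A.2). For $v\le v_N$, this gives

$$\partial_v\Psi(u,v)=\Sigma_2(u)+O(v\sqrt N+1),\qquad\partial_v^2\Psi(u,v)=2\Sigma_4(u)+O(v\sqrt N+1)<0 .$$

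By (A.5) and continuity, some $u_*\in\mathcal I$ satisfies $\partial_v\Psi(u_*,u_*)=0$. Then $|\Sigma_2(u_*)|\le C\tau\sqrt N$. By strict concavity, $u_*$ is the unique maximizer of $\Psi(u_*,\cdot)$ on $[0,v_N]$, and $\Psi(u_*,u_*)>\Psi(u_*,0)=0$.

*Step 3: $\Psi(u_*,v)<0$ for every $v>v_N$.* Write $V=V_{u_*}$ and $a=v^{-1/2}$. For $x\ge3\max(a,1)$, Lemma 1 gives

$$(\ln\zeta_v')'(x)\ge(\ln\zeta_v)'(x)\ge x-a\ge0.6(x+1/x),$$

so $\zeta_v'T^{0.6}$ is nondecreasing there. We have $V\le|G_{u_*}|$ on $[0,z]$ and $V=-\tilde N_{u_*}Q$ beyond $z$. Moreover, $\zeta_v'$ increases and $\int_z^\infty Q\sim Q(z)/z$. If $3\max(a,1)\le x_1<z$, then (A.4) yields

$$\int_{x_1}^\infty\zeta_v'V\,dx\le\frac{\zeta_v'(z)}z\Big(\Gamma\sqrt M-\frac M2\Big)=-\frac{M\zeta_v'(z)}{4z}.\tag{A.8}$$

If $x_1\ge z$, the integral is clearly nonpositive.

For $v\le1$, put $\rho_v(x)=\zeta_v'(x)I(x\le3a)-vH_2'(x)-v^2H_4'(x)$. We claim that

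$$|\rho_v(x)|\le Cv^3e^{0.23x^2},\qquad x\ge0.$$

For $x\le a/2$, this follows from (A.2). For $x>a/2$, use $1\le64v^3x^6$. On $(a/2,3a]$, use in addition

$$\zeta_v'(x)\le x\zeta_v(x)\le\sqrt{2\pi}\,xa\,e^{(x-a)_+^2/2}\le Cx^2e^{2x^2/9}.$$

The claim and (A.5)–(A.8), with $x_1=3a$, give

$$\Psi(u_*,v)\le v\Sigma_2(u_*)+v^2\Sigma_4(u_*)+\int_0^\infty\rho_vV\,dx\le(C\tau v-v^2+Cv^3)\sqrt N .$$

As $\tau=o(v_N)$, this is negative for $v_N\le v\le v_1$, where $v_1\le1$ is a small absolute constant.

For $v>v_1$, take the constant $x_1=3v_1^{-1/2}$. By (A.7) and the monotonicity of $\zeta_v'T^{0.6}$,

$$\int_0^{x_1}\zeta_v'|V|\,dx\le2\Gamma\sqrt N\,\zeta_v'(x_1)\le2\Gamma\sqrt N\,\zeta_v'(z)\{M/T(x_1)\}^{0.6}\le CN^{-0.1}\zeta_v'(z).$$

Adding (A.8) shows that $\Psi(u_*,v)<0$ for large $N$, uniformly in $v>v_1$.

*Step 4: conclusion.* By concavity of the logarithm,

$$\ell(w,v)-\ell(W,u_*)\le w\Psi(u_*,v)-W\Psi(u_*,u_*).$$

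For $0\le w\le W$, the right side is negative unless $(w,v)=(W,u_*)$. ∎

The next lemma transfers this conclusion to other signals by the usual second moment argument.

**Lemma 3.** *Fix $C_1>0$, and let $\xi,W,\tau,\mathcal C$ be as in Lemma 2, with $\tau\le C_1N^{-1/4}$. Suppose instead that the $\mu_k$ are i.i.d. and symmetric, with*

$$|\mu_k|\le3,\qquad|E\mu_k^2/2-W\tau|+E\mu_k^4\le C_1N^{-1/2}.$$

*Then $P(\mathcal C)\ge c(C_1)>0$ for all large $N$.*

**Proof.** Let $h$ be the density of $X_k$, and let $g=g_{W,\tau}$. We have

$$h/\varphi=\sum_iE\mu_1^{2i}\,H_{2i}/(2i)!\ge e^{-9/2}.$$

This function is within $CN^{-1/2}$ of $1+W\tau H_2$ in $L^2(\varphi)$. By (A.2), the same is true of $g/\varphi$ when the norm is restricted to $[-z,z]$. Hence

$$\int_{-z}^z\frac{(g-h)^2}h\le\frac CN,\qquad\int_{|x|>z}h\le CQ(z)+C\sqrt{Q(z)/N}\le\frac CN .$$

The identity $g^2/h=(g-h)^2/h+2g-h$ now gives $\int_{-z}^zg^2/h\le1+C/N$. Since $\mathcal C\subset[-z,z]^N$, Lemma 2 and the Cauchy–Schwarz inequality give $c^2\le P(\mathcal C)(1+C/N)^N$. ∎

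**Lemma 4.** *Let the $X_k$ be i.i.d. with density $g_{W,\tau}$, where $\tau>0$ and $\tau\ge S^2$.*

(i) *If $\xi$ is double-exponential, then $\hat w=W+o_P(\tau)$ and $\hat v=\tau(1+o_P(1))$, uniformly in $W\in[1/4,1]$ and $N^{-1/13}\le\tau\le1$.*

(ii) *If $EU^2<\infty$ and $W,\tau$ are fixed, then $(\hat w,\hat v)\to(W,\tau)$ in probability.*

**Proof.** By Lemma 1, the sample mean of $\ln g_{w,v}(X_k)$ differs from its expectation by at most

$$\Delta_N=\int_0^\infty x\,\Big|N^{-1}\sum_kI(|X_k|>x)-P(|X_1|>x)\Big|\,dx,$$

simultaneously for all $(w,v)$. The Kullback–Leibler divergence from $g_{W,\tau}$ to $g_{\hat w,\hat v}$ is therefore at most $2\Delta_N$. By Pinsker's inequality, $\|g_{\hat w,\hat v}-g_{W,\tau}\|_1\le2\Delta_N^{1/2}$.

(i) Here $E\Delta_N\le CN^{-1/2}$. The characteristic function of $g_{w,v}$ at $t$ is $e^{-t^2/2}(1-t^2\gamma_t)$, where $1/\gamma_t=1/(wv)+t^2/w$. For $t=1,2$, the true $\gamma_t$ is of order $\tau$ and is estimated with error $O_P(N^{-1/4})$. Thus $1/\gamma_t$ is estimated with error $O_P(N^{-1/4}\tau^{-2})=o_P(\tau)$. The same then holds for $1/w$ and $1/(wv)$.

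(ii) Here $E\Delta_N\to0$ by dominated convergence. Suppose that $g_{w,v}\to g_{W,\tau}$ in $L^1$ along a sequence, and let $(w',v')\in[0,1]\times[0,\infty]$ be a limit point of the parameters. If $\hat\xi$ is the characteristic function of $\xi$, with $\hat\xi(\infty)=0$, then

$$w'\{1-\hat\xi(\sqrt{v'}\,t)\}=W\{1-\hat\xi(\sqrt\tau\,t)\},\qquad t>0.$$

The right side is not constant, so $0<v'<\infty$. Letting $t\to\infty$ gives $w'=W$, and then $v'=\tau$. ∎

### A.3. Upper bounds at a single level

In this subsection, $\mu$ is deterministic and satisfies (A.1) with $0<p\le2$. Put

$$\lambda=1+|\ln\eta|,\qquad\kappa=\frac{2p}{4-p}\le p .$$

The loss at the level, multiplied by $n$, is $L_0+L_1$, where

$$L_0=\sum_k\mu_k^2I(|X_k|\le\tilde t\,),\qquad L_1=\sum_k\varepsilon_k^2I(|X_k|>\tilde t\,).$$

**Lemma 5.** *Under (A1) and (A3), if $1\le p\le2$, then $EL_0\le CN\lambda\min(1,\eta^\kappa)$.*

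**Proof.** Let $x_0=\sqrt{32\lambda}$ and $\mathcal J=\{k:|X_k|>x_0\}$, and put

$$T_1=\sum_{\mathcal J}\min(X_k^2,\hat t^{\,2}),\qquad T_2=\sum_{\mathcal J}|X_k|^p.$$

Since $|X_k|I(|X_k|>x_0)\le2|\mu_k|+2|\varepsilon_k|I(|\varepsilon_k|>x_0/2)$, we have $ET_2\le CN\eta^p$.

Write $h_{w,v}=\ln\{\varphi(0)/g_{w,v}\}$, so that $\hat h=h_{\hat w,\hat v}$ minimizes $\sum_kh_{w,v}(X_k)$. Suppose that $\hat t\ge x_0$. For $|x|\le\hat t$, convexity of $\zeta_v$ in $x^2$ gives

$$\hat wb_{\hat v}(x)\le\hat w\{\zeta_{\hat v}(x)-\zeta_{\hat v}(0)\}\le x^2/\hat t^{\,2}.$$

(If $\hat t=\infty$, then $\hat w=0$.) Hence $\hat h(x)\ge x^2/2-x_0^2/\hat t^{\,2}$ for $|x|\le x_0$. Since $\hat h$ increases with $|x|$, we also have $\hat h(x)\ge\min(x^2,\hat t^{\,2})/4$ for all $x$.

Compare with the feasible pair $w'=\min(1,\eta^2)/4$, $v'=\max(1,\eta^2)$. Keeping one mixture component at a time and using (A1), we obtain

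$$h_{w',v'}(x)\le\min\big\{x^2/2+2w',\ C(\lambda+|x|/\sqrt{v'})\big\}.$$

The inequality $\sum_k\hat h(X_k)\le\sum_kh_{w',v'}(X_k)$ therefore implies

$$T_1/4\le Nx_0^2/\hat t^{\,2}+T_3,\qquad T_3=2Nw'+C\sum_{\mathcal J}(\lambda+|X_k|/\sqrt{v'}).$$

If instead $\hat t<x_0$, then $T_1\le32\lambda|\mathcal J|\le CT_3$.

For $\eta>1$, we have $\sum_k|\mu_k|\le N\eta$, and so $ET_1\le CN\lambda$. For $\eta\le1$, the assumption $p\ge1$ gives $ET_3\le CN\lambda\eta^p$. We also have $T_1\le\hat t^{\,2-p}T_2$, and

$$\min\big(N\lambda/\hat t^{\,2},\ \hat t^{\,2-p}T_2\big)\le(N\lambda)^{\frac{2-p}{4-p}}\,T_2^{\frac2{4-p}}.$$

By Jensen's inequality, $ET_1\le CN\lambda\eta^\kappa$.

The coordinates with $|\mu_k|\le2x_0$ or $|\varepsilon_k|\ge|\mu_k|/2$ contribute at most $CN\lambda\min(1,\eta^p)$ to $EL_0$. Any other discarded coordinate lies in $\mathcal J$. Since $\tilde t\le\sqrt{1+D}\,\hat t$, it satisfies $\mu_k^2\le4(1+D)\min(X_k^2,\hat t^{\,2})$. ∎

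As in Johnstone and Silverman (2004), retained noise is controlled through the score in $w$. Here the bound must hold for all scales at once.

**Lemma 6.** *Fix $w_0\in(0,1/2)$, and let $\eta\le1$. Put $\bar w=\min(\hat w,w_0)$ and $\psi=1-\varphi/g_{\bar w,\hat v}$, and let $\|\psi\|$ be the norm in $L^2(\varphi)$. On an event $\mathcal G$ of probability at least $1-n^{-2}$,*

$$\|\psi\|^2\le C(\eta^p+\Lambda^3/N).\tag{A.9}$$

*Moreover, for $\mathcal S=\{\hat w\le w_0\}\cup\{\tilde t\ne\hat t\}\cup\mathcal G^c$,*

$$E[L_1I(\mathcal S)]\le C(N\lambda\eta^p+\Lambda^4).$$

**Proof.** For a symmetric set $B$, the function $\mu\mapsto P(\mu+\varepsilon\in B)$ is even and has a uniformly bounded second derivative. It thus differs from $P_0(B)=P(\varepsilon\in B)$ by at most $C\min(\mu^2,1)\le C|\mu|^p$.

Apply Bernstein's inequality to the sets $\{|x|>t\}$ with $NQ(t)$ an integer, and to their complements. Interpolating by monotonicity, we obtain an event $\mathcal G$ of the stated probability on which

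$$\big|\#\{k:X_k\in B\}-NP_0(B)\big|\le C\big\{N\eta^p+\Lambda+\sqrt{N\Lambda P_0(B)}\big\}\tag{A.10}$$

for all symmetric intervals $B$ and their complements.

The function $\psi$ is nondecreasing in $|x|$ and takes values in $[-1,1]$. Since $\ell$ is concave in $w$,

$$\sum_k\psi(X_k)=\bar w\,\partial_w\ell(\bar w,\hat v)\ge0 .$$

On the other hand, $\int\psi\varphi=-\int\psi^2g_{\bar w,\hat v}\le-\|\psi\|^2/2$. Apply (A.10) to $\{\psi>y\}$ and $\{\psi<-y\}$, whose $P_0$-probabilities are at most $\min(1,\|\psi\|^2/y^2)$. Integration over $0<y<1$ gives

$$N\|\psi\|^2\le C\big\{N\eta^p+\Lambda+\sqrt{N\Lambda}\,\|\psi\|\ln(e/\|\psi\|)\big\}.$$

This proves (A.9), the case $\|\psi\|\le1/n$ being trivial.

If $\hat w\le w_0$, then $\psi(x)\ge1-\{2(1-w_0)\}^{-1}>0$ for $|x|>\hat t$, so $Q(\hat t)\le C\|\psi\|^2$. If $\tilde t\ne\hat t$, then $NQ(\tilde t)\le1$. By (A.10), at most $C(N\eta^p+\Lambda^3)$ coordinates are retained on $\mathcal S\cap\mathcal G$. On that event,

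$$L_1\le C\lambda(N\eta^p+\Lambda^3)+\sum_k\varepsilon_k^2I(\varepsilon_k^2>8\lambda).$$

The last sum has mean at most $CN\eta^2$, and $\lambda\le C\Lambda$. Finally, $E[L_1I(\mathcal G^c)]\le CN/n$ by the Cauchy–Schwarz inequality. ∎

**Lemma 7.** *Let $\xi$ be double-exponential, and let $\eta^p\le1/2$. There are an absolute constant $v_0>0$ and a random variable $\Xi$, each of whose moments is bounded uniformly in $N$, $\eta$ and $\mu$, such that on $\{\hat w\ge1/5,\ \hat v\le v_0\}$,*

$$\hat v\le\Xi\,\omega,\qquad\omega=\eta^2+\eta^\kappa N^{-(2-\kappa)/8}+N^{-1/2}.$$

**Proof.** Write $(w,v)=(\hat w,\hat v)$, and put

$$\alpha=\frac{b_v}{1+wb_v},\qquad\chi=\frac{v\,\partial_vb_v-b_v}{1+wb_v}.$$

It is feasible in (2.2) to decrease $w$, and also to increase $v$. Hence

$$\sum_k\alpha(X_k)\ge0,\qquad\sum_k\chi(X_k)\le0.\tag{A.11}$$

*Pointwise bounds.* Let $y=vx^2$. Differentiating the slab density with respect to its scale gives

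$$v\,\partial_v\ln\zeta_v(x)=\tfrac12\big\{E\big(|U|\ \big|\ \sqrt v\,U+\varepsilon=x\big)-1\big\}.$$

This is nondecreasing in $|x|$, because $\cosh(ux_2)/\cosh(ux_1)$ increases in $u\ge0$ when $x_2>x_1\ge0$. At $y=3/4$, it tends to $y/(1-y)=3$ as $v\to0$. For small $v_0$ and $y\ge3/4$, we therefore have $v\,\partial_vb_v\ge2\zeta_v$, and so $\chi\ge1$. Also, $\alpha\le1/w\le5$ everywhere.

For $y\le3/4$, $\chi$ is a smooth function of $(v,y)$ that vanishes, along with its gradient, at the origin. Its value at $(0,y)$ is at least $y^2$. Hence $\chi\ge y^2-Cv(v+y)$ on this range, while $\alpha\le4y$ by Lemma 1. It follows that, for all $x$ and an absolute constant $C_2$,

$$\alpha/v\le C\min(x^2,v^{-1}),\qquad\chi/v^2\ge\tfrac12\min(x^4,v^{-2})-C_2.\tag{A.12}$$

We also have, for all $x$,

$$\begin{aligned}\alpha/v&\le H_2+v(H_4-wH_2^2)+Cv^2(1+x^2)^3,\\ \chi/v^2&\ge H_4+v(2H_6-wH_2H_4)-Cv^2(1+x^2)^4.\end{aligned}\tag{A.13}$$

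For $y\le3/4$, these are Taylor expansions based on (A.2). For $y>3/4$, they follow from $\alpha\le5$ and $\chi\ge1$, since the remainder terms dominate when $C$ is large.

*Summation.* Fix $R\ge1$ with $R^4\ge8C_2$, and take $v_0\le R^{-2}$. Call $k$ *small* if $|\mu_k|\le R$, and *large* otherwise. At least $N/2$ indices are small. Put $y_k=|\mu_k|$ for small $k$, and $y_k=\min(|X_k|,v^{-1/2})$ for large $k$. With $\beta_k=\min(X_k^4,R^4)$, define

$$\Xi_0=1+\frac1{\sqrt N}\sum_{i=1}^4\Big|\sum_{\rm small}(X_k^{2i}-EX_k^{2i})\Big|+\frac1{\sqrt N}\Big|\sum_{\rm large}(\beta_k-E\beta_k)\Big|+\frac1{N\eta^p}\sum_{\rm large}|X_k|^p .$$

Each moment of $\Xi_0$ is uniformly bounded, by the Marcinkiewicz–Zygmund and Minkowski inequalities.

In (A.11), use (A.13) for the small indices and (A.12) for the large ones. For small $k$:

- $H_2(X_k)$ and $H_4(X_k)$ have means $\mu_k^2$ and $\mu_k^4$;
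- $H_2^2(X_k)$ has mean $2+O(\mu_k^2)$;
- $H_6(X_k)$ and $(H_2H_4)(X_k)$ have means $O(\mu_k^2)$.

For large $k$, we have $\chi(X_k)/v^2\ge y_k^4/4+\beta_k/4-C_2$, and $E\beta_k/4\ge R^4/8\ge C_2$.

Write $m_s=N^{-1}\sum_ky_k^s$. The two inequalities in (A.11) become

$$0\le Cm_2-v/5+Cv^2+C\Xi_0N^{-1/2},\qquad0\ge m_4/4-Cvm_2-Cv^2-C\Xi_0N^{-1/2}.$$

Since $v_0$ is small and $m_2\le m_4^{1/2}$, we conclude that

$$v\le C(m_2+\Xi_0N^{-1/2}),\qquad m_4\le C(v^2+\Xi_0N^{-1/2}).$$

Finally, $m_p\le\Xi_0\eta^p$, and Hölder's inequality gives $m_2\le m_p^{2/(4-p)}m_4^{(2-p)/(4-p)}$. Thus

$$v\le C\Xi_0\big\{\eta^\kappa v^{1-\kappa/2}+\eta^\kappa N^{-(2-\kappa)/8}+N^{-1/2}\big\}.$$

The lemma follows with $\Xi=C\Xi_0^{2/\kappa}$. ∎

### A.4. Proofs of the theorems

**Proof of Theorem 1.** Apply Lemma 3 with $\mu=0$, $W=1$ and $\tau=40N^{-1/2}$. Under pure noise, it gives $P(\mathcal C)\ge c_0$ for large $N$. On $\mathcal C$, we have $\hat w=1$ and $\tilde t=0$.

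Now consider a level $j=J-i$ with $1\le i\le m$. By (A.1), $\sum_k\mu_k^4\le Cn^{1-4r}$ if $p\ge4$, and $\sum_k\mu_k^4\le Cn^{4/p-4r}$ if $p<4$. Both bounds tend to zero.

The event $\mathcal C$ depends only on the $|X_k|$, so we may give the $\mu_k$ independent random signs. The chi-square divergence of the resulting law from pure noise is $\prod_k\cosh(\mu_k^2)-1\to0$. Hence $P(\mathcal C)\ge c_0-o(1)$, uniformly over the ball.

The levels are independent, so $\mathcal C$ occurs at one of the $m$ finest levels with probability at least $1-(1-c_0)^m-o(1)$. If it occurs at level $J-i$, the loss is at least $n^{-1}\sum_k\varepsilon_{J-i,k}^2=2^{-i}+o_P(1)$. ∎

**Proof of Theorem 2.**

*Upper bound: discarded coefficients.* Inequality (A.1) remains true with $p^*$ in place of $p$, and we use Section A.3 with that exponent. The scaling coefficients contribute $O(1/n)$ to the risk. Summing geometric series on either side of $\eta=1$ gives

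$$\sum_jN\lambda\min(1,\eta^s)\le Cn^{1/(2r+1)}\qquad\text{whenever }s(r+1/2)>1.\tag{A.14}$$

This applies to $s=p^*$. It also applies to $s=\kappa$ if $p\ge1$. Indeed, $\kappa=2$ for $p\geq2$, while for $1\le p<2$,

$$\kappa(r+1/2)>(p+2)/(4-p)\ge1.$$

For $p\ge1$, Lemma 5 thus gives $\sum_jEL_0\le CN_0$. For $p<1$, the bound $\tilde t\le C\sqrt\Lambda$ gives

$$EL_0\le C\sum_k\min(\mu_k^2,\Lambda)\le CN\Lambda\min\{1,(\eta/\sqrt\Lambda)^p\},$$

which again sums to at most $CN_0$.

*Upper bound: retained coefficients.* Since $EL_1\le N$, we have $R_n\le C$, and we may assume $K<\infty$. Fix a small $\eta_0>0$. The levels with $\eta>\eta_0$ or $N<\Lambda^4$ contribute at most $CN_0$ to $\sum_jEL_1$. At the other levels, apply Lemma 6 with $w_0=1/5$. By (A.14), the events $\mathcal S$ also contribute at most $CN_0$.

On $\mathcal S^c$, we have $\hat w>1/5$, $\tilde t=\hat t$ and (A.9). The norm of $1-\varphi/g_{1/5,v}$ is continuous and positive for $v>0$, and tends to $1/4$ as $v\to\infty$. So (A.9) forces $\hat v\le v_0$ when $\eta_0$ is small and $n$ is large. Lemma 7 therefore applies.

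Every coordinate retained on $\mathcal S^c$ satisfies

$$2K\hat v(1+X_k^2)\ge1.\tag{A.15}$$

To see this, suppose that $2K\hat v<1$. Then $S^2<1/(2K)$, so $\delta=1-2W>1/(2K)$. Retention requires $\zeta_{\hat v}(X_k)>(1-W)/W\ge1/(1-\delta)$. By Lemma 1, $\hat vX_k^2>\delta$, which proves (A.15).

At most $N\eta^{p^*}$ coordinates have $|\mu_k|>1$. For the others, we raise (A.15) to the eighth power and use Lemma 7. This gives

$$E[L_1I(\mathcal S^c)]\le N\eta^{p^*}+(2K\omega)^8\sum_{|\mu_k|\le1}E\big[\Xi^8\varepsilon_k^2(1+X_k^2)^8\big]\le N\eta^{p^*}+CN(K\omega)^8 .$$

The left side is also at most $N$. A direct calculation shows that

$$K\omega=A^2\Big(\frac{N_1}N\Big)^{2r+1}+A^\kappa\Big(\frac{N_2}N\Big)^{\frac14+\kappa(r+\frac38)}+\Big(\frac{N_3}N\Big)^{\frac12},\tag{A.16}$$

term by term. All three exponents exceed $1/4$. Hence $\sum_jN\min\{1,(K\omega)^8\}\le C(N_1+N_2+N_3)$, and the upper bound follows.

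*Lower bound: the terms $N_1$, $N_2$ and $N_3$.* Independent signs $\mu_k=\pm1$, at the finest level with $\eta\ge1$, give the standard bound $nR_n\ge cn^{1/(2r+1)}$ for any estimator. Note also that

$$N_2^{\,4p^*r+p^*+2}=N_1^{\,4p^*r+2p^*}(K^4)^{2-p^*},\tag{A.17}$$

so $N_2$ lies between $N_1$ and $K^4$.

Since $H_2(2)=3$, there is $\tau_0\in(0,1]$ such that $b_v(2)\ge2v$ for $v\le2\tau_0$. If $K<10/\tau_0$, then $N_1+N_2+N_3\le Cn^{1/(2r+1)}$, and the standard bound suffices. Assume from now on that $K\ge10/\tau_0$.

Suppose that $10/K\le\tau\le\tau_0$. Then $S^2\le\tau/10$, so the maximizer in $\mathcal C$ is feasible. If $\hat w\ge W-\tau/100$ and $\hat v\in[\tau/2,2\tau]$, then

$$\hat wb_{\hat v}(2)\ge\tau/5>1/K+\tau/50\ge1-2\hat w,$$

and so $\tilde t<2$.

Let $N_*=\max(N_1,N_2,N_3)$, and let $N$ be the largest power of two not exceeding $c_1\min(n,N_*)$, where $c_1\le1/2$ is a small constant. We put a random signal on this level only. There are three cases.

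(a) *$N\le16K^2$.* Take $\mu=0$ and $\tau=40N^{-1/2}$, and apply Lemma 3. This covers the case $N_*=N_3$.

(b) *$N>16K^2$ and $N_*=N_1$.* Take $\tau=10/K$, and draw the $\mu_k$ from the working prior with parameters $(W,\tau)$. Apply Lemma 2 if $\tau\le N^{-1/13}$, and Lemma 4(i) otherwise. Here $E|\mu_k|^p\le CK^{-p/2}$.

(c) *$N>16K^2$ and $N_*=N_2>N_1$.* By (A.17), $p<2$ and $N\le K^4$. Take $\tau=10/K$. Independently for each $k$, let $\mu_k$ be $\pm(20K/\sqrt N)^{1/2}$, with a random sign, with probability $W\sqrt N/K^2$, and let it be zero otherwise. Then

$$|\mu_k|\le3,\qquad E\mu_k^2=2W\tau,\qquad E\mu_k^4=400WN^{-1/2},\qquad\tau\le10N^{-1/4},$$

so Lemma 3 applies. Here $(E|\mu_k|^p)^{\kappa/p}\le CK^{-1}N^{(2-\kappa)/8}$.

In every case, $P(\tilde t<2)\ge c_2$ for large $n$, with $c_2>0$ absolute. By the first two terms of (A.16), we can choose $c_1$ so small that $E|\mu_k|^p\le c_2\eta^p/2$. By Markov's inequality, (A.1) then fails with probability at most $c_2/2$. Thus some deterministic signal in the ball has $P(\tilde t<2)\ge c_2/2$.

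For any signal, $|X_k|>2$ whenever $|\varepsilon_k|>2$ and $\varepsilon_k\mu_k\ge0$. Hence, uniformly in $\mu$,

$$P\Big\{\sum_k\varepsilon_k^2I(|X_k|>2)\ge NQ(2)\Big\}\to1.\tag{A.18}$$

It follows that $nR_n\ge cN\ge c\min(n,N_*)$.

*Lower bound: the term $N_0$ for $p<1$.* Take the finest level with $\eta^p\ge1+\Lambda^{p/2}$, so that $N\asymp(n/\Lambda)^{1/(2r+1)}$. Put $\beta=(1/p-1)/2$, and choose $0<\gamma\le1/2$ with $3\gamma^2<\beta$. The signal

$$\mu_1=N^{1/p},\qquad\mu_k=m=\gamma\sqrt{\ln N}\quad(k\ge2)$$

satisfies (A.1). The statements that follow hold with probability tending to one.

Write $\hat g=g_{\hat w,\hat v}$. Comparison with the feasible pair $(1/4,X_1^2)$ gives

$$\prod_k\hat g(X_k)\ge\frac c{|X_1|}\prod_{k\ge2}\frac{3\varphi(X_k)}4\ge N^{-\gamma^2N}.$$

Since $\hat g\le\hat g(0)\le1$, this implies $\hat g(0)\ge N^{-\gamma^2}$ and

$$N^{-\gamma^2N}\le\hat g(X_1)\le e^{-X_1^2/8}+e^{-|X_1|/(2\sqrt{\hat v})}.$$

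Thus $\sqrt{\hat v}\ge N^\beta$, and $g_{1,\hat v}\le N^{-\beta}$ everywhere. Consequently, $(1-\hat w)\varphi(0)\ge N^{-\gamma^2}/2$. For $|x|\le2m$, we obtain

$$(1-\hat w)\varphi(x)\ge N^{-3\gamma^2}/2>\hat wg_{1,\hat v}(x).$$

Therefore $\tilde t\ge2m$, and at least half of the coordinates are discarded. This gives $nR_n\ge cNm^2\ge cN_0$, and completes the proof. ∎

**Proof of Theorem 3.** (i) Lemmas 5 and 6 hold for every slab satisfying (A1). Apply them with exponent $p^*$ and $w_0=W$, so that $\mathcal S$ is the whole sample space. Use $EL_1\le N$ when $\eta>1$, and sum by (A.14). The same argument works for $p=\infty$. The matching lower bound is the standard one above.

(ii) By dominated convergence, $b_\tau(2)/\tau\to3EU^2/2$ as $\tau\to0$. Fix a small $\tau>0$, so that $W\zeta_\tau(2)>1-W$. Take the finest level with $\eta^p\ge2\tau^{p/2}E|U|^p$, for which $N\ge c(n/\tau)^{1/(2r+1)}$.

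Draw the signal at this level from the working prior with parameters $(W,\tau)$. It satisfies (A.1) with probability at least $1/2$, and $P(\tilde t<2)\to1$ by Lemma 4(ii). By (A.18),

$$\liminf_{n\to\infty}n^{2r/(2r+1)}R_n\ge c\,\tau^{-1/(2r+1)},$$

with $c$ independent of $\tau$. Letting $\tau\to0$ completes the proof. ∎
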